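# SIGNAL-TO-NOISE THRESHOLDS FOR THE GLOBAL SOLUTION OF STRUCTURED TOTAL LEAST SQUARES PROBLEMS WITH RANDOM ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the structured total least squares (STLS) problem for an $m\times n$ system obtained from a consistent one by adding structured errors with independent, centered, sub-Gaussian parameters of equal variance. The linear structure is arbitrary, provided that the residual covariance is everywhere nonsingular. Let $\theta$ be the squared smallest singular value of the error-free matrix divided by the normalized noise variance, and let $\kappa$ be the condition number of the residual covariance at the true solution. If $\theta\ge C\kappa^3(\sqrt{mn}+n\log m)$, then with probability at least $1-4e^{-n}$ Newton's method, started from one generalized singular vector, converges quadratically to the unique global solution. Over the class of all structures the order $\sqrt{mn}$ is optimal: unless NP = RP, no polynomial time algorithm solves the problem with Gaussian errors whenever $\kappa=1$ and $\theta\ge\sqrt{mn}$. Certifying the solution has a different threshold. A simple test succeeds with high probability if $\theta\ge C\kappa^3m$. If sparse noisy parities are pseudorandom, then no polynomial time lower bound is tight on certain random instances with $\kappa=1$ and $\theta\ge m/200$.

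**Key words.** structured total least squares, global optimization, errors-in-variables, average-case complexity, packing numbers

**AMS subject classifications.** 65F20, 90C26, 62J05, 68Q17

## 1. Introduction.

A system $Ax\approx b$, where $A\in\mathbb R^{m\times n}$, $m>n$, and both sides contain errors, is commonly treated by total least squares (TLS). The solution comes from one singular value decomposition (SVD) [14]. When the errors have a linear structure

$$\Delta A(p)=\sum_{k=1}^d p_kS_k,\qquad \Delta b(p)=\sum_{k=1}^d p_kt_k,$$

one is led to the structured TLS (STLS) problem

$$\min_{p,x}\ \|p\|^2\quad\text{subject to}\quad (A-\Delta A(p))x=b-\Delta b(p).\tag{1}$$

An important case is the *Frobenius form*. Here $\Delta A$ ranges over a subspace, $\Delta b$ is free, and the basis is orthonormal, so that $\|p\|^2=\|\Delta A\|^2+\|\Delta b\|^2$.

Problem (1) is nonconvex, and the standard algorithms [1, 10, 21] are local. The closely related weighted low-rank approximation problem is NP-hard [13]. Explicit global solutions are known for special structures, notably error-free columns [24] and the block circulant matrices of Beck and Ben-Tal [7]. For general structures there are algebraic methods for small instances [20] and convex relaxations [17, 9]. The closest general guarantee that we know of is due to Cifuentes [9], whose semidefinite relaxation is exact, under a regularity assumption, when the noise is sufficiently small.

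Beck and Ben-Tal compared their algorithms with a local method by adding random structured errors to a correct system. They report that the local method found the global solution in one experiment and missed it in another. In this paper we ask when a global solution of such a random problem can be computed without special properties of the structure.

Let $G(x)$ be the $m\times d$ matrix with columns $S_kx-t_k$, and let $\Gamma(x)=G(x)G(x)^T$. We assume throughout that

- **(A1)** $\Gamma(x)$ is nonsingular for every $x\in\mathbb R^n$;
- **(A2)** $\|\Delta A(p)\|_2\le\|p\|$ for every $p$.

Assumption (A2) is a normalization, since a common scaling of all $S_k,t_k$ does not change the optimal $x$. Both assumptions hold in the Frobenius form, where $I\preceq\Gamma(x)\preceq(1+\|x\|^2)I$. The data are

$$A=A^c+\Delta A(\xi),\qquad b=b^c+\Delta b(\xi),\qquad A^cx^c=b^c.\tag{2}$$

The correct system is arbitrary and unknown. The $\xi_k$ are independent, have mean zero and variance $\tau^2>0$, and satisfy $\mathbb E\exp(\xi_k^2/(K\tau)^2)\le2$. For Gaussian $\xi$, problem (1) is the maximum likelihood problem. Put

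$$\theta=\sigma_n(A^c)^2/\tau^2,\qquad \kappa=\operatorname{cond}\Gamma(x^c).$$

We prove the following four statements.

1. If $\theta\ge C\kappa^3(\sqrt{mn}+n\log m)$, then with high probability the global solution is found by one generalized SVD followed by Newton's method (Theorem 4.1).
2. If only $\theta\ge\sqrt{mn}$ is assumed, then the problem is NP-hard under randomized reductions, even with Gaussian errors and $\kappa=1$ (Theorem 5.1).
3. If $\theta\ge C\kappa^3m$, then with high probability global optimality can also be certified (Theorem 6.1).
4. Under a standard assumption on noisy parities, no polynomial time lower bound is tight for all structures when $\kappa=1$ and $\theta\ge m/200$ (Theorem 6.2).

The first statement is not a small-noise result. For bounded $\kappa$ and $m\gg n$, it allows $\|A-A^c\|_2$ to exceed $\sigma_n(A^c)$ by a factor of order $(m/n)^{1/4}$. Under the assumption of the fourth statement, no efficiently solvable convex relaxation can cover this range. The thresholds are optimal for the class of all structures, not for each structure separately; the block circulant algorithm of [7], for instance, needs no random model. We do not claim that the exponent of $\kappa$ is optimal.

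Starting a local method from a generalized TLS solution is established practice; see [18]. Consistency for fixed $n$ was proved for block Toeplitz–Hankel structures in [16], and the scale $\sqrt m$ is familiar from the consistency theory of unstructured TLS [23]. Comparing a nonconvex objective with its expectation is also a known strategy for sums of independent losses [19]. In (2), however, the rows may be arbitrarily dependent, $n$ may grow, and $\Gamma(x)$ may be arbitrarily ill conditioned far from $x^c$. To rule out distant solutions we prove a packing bound for the row spaces of a polynomial matrix that is independent of its size and of its coefficients.

Section 2 recalls the facts that we use. Section 3 proves the packing bound. Sections 4 and 5 contain the algorithm and the matching hardness result, and section 6 deals with certificates.

We work over $\mathbb R$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The superscript $T$ denotes transposition without conjugation. The letter $C$ denotes positive constants that depend only on $K$ and may change from line to line. In a hypothesis, $C$ is understood to be sufficiently large.

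## 2. Review of the STLS objective and of two probabilistic tools.

For fixed $x$, the constraint in (1) reads $G(x)p=Ax-b$. As is well known [1], problem (1) therefore amounts to minimizing

$$f(x)=(Ax-b)^T\Gamma(x)^{-1}(Ax-b)\tag{3}$$

over $\mathbb R^n$. Let $\lambda=\Gamma^{-1}(Ax-b)$ and $\hat A=A-\Delta A(G^T\lambda)$, and let $Q$ be the $d\times n$ matrix with rows $\lambda^TS_k$. Differentiation gives

$$\nabla f=2\hat A^T\lambda,\qquad \nabla^2f=2(\hat A-GQ)^T\Gamma^{-1}(\hat A-GQ)-2Q^TQ.\tag{4}$$

Since $(G(x)-G(x'))p=\Delta A(p)(x-x')$, assumption (A2) implies

$$\|G(x)-G(x')\|_2\le\|x-x'\|.\tag{5}$$

We use the Hoeffding and Hanson–Wright inequalities.

LEMMA 2.1 (see [22, 25]). *Let $\tau=1$, $a\in\mathbb R^d$, $M\in\mathbb R^{d\times d}$, and $w\ge1$. Each of the inequalities*

$$|a^T\xi|\le C\|a\|\sqrt w,\qquad |\xi^TM\xi-\operatorname{Tr}M|\le C\left(\|M\|\sqrt w+\|M\|_2\,w\right)$$

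*fails with probability at most $2e^{-w}$. The right-hand sides also bound the $L^w$ norms of the left-hand sides.*

The moment bounds follow by integrating the tails. We also use the fact that the unit sphere of $\mathbb R^{n+1}$ has a $1/4$-net with at most $9^{n+1}$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on such a net [25].

## 3. Row spaces of polynomial matrices.

Let $B(x)$ be an $r\times d$ matrix whose entries are real polynomials in $x\in\mathbb R^n$ of degree at most $D$, where $D\ge1$. Let $\mathcal P$ be the set of orthogonal projectors onto the row spaces of those $B(x)$ that have rank $r$.

### 3.1. A packing bound.

The next lemma plays the role that the bounds of Dudley [11] and Haussler [15] play for set systems. Its proof adapts the tensor power and rank argument of Welch [26] and Alon [3].

LEMMA 3.1. *Let $0<\delta\le1$. If $P_1,\dots,P_N\in\mathcal P$ satisfy $\|P_i-P_j\|^2\ge2\delta r$ for all $i\ne j$, then*

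$$N\le(17D/\delta)^{2n}.$$

*Proof.* Put $a=N^{1/n}$. We may assume $a\ge e$. The separation means that $0\le\operatorname{Tr}(P_iP_j)\le(1-\delta)r$ for $i\neq j$. Let

$$k=\lceil\delta^{-1}\log N\rceil,\qquad Y=\sum_{i=1}^NP_i^{\otimes k}.$$

Then

$$\operatorname{Tr}Y=Nr^k,\qquad \operatorname{Tr}Y^2\le r^k(N+N^2e^{-\delta k})\le2Nr^k.$$

Expand $(B(x)^T)^{\otimes k}=\sum_{|\alpha|\le kD}x^\alpha Y_\alpha$. There are $J=\binom{kD+n}{n}$ coefficient matrices, and each has $r^k$ columns. The span of all these columns contains the range of every $P_i^{\otimes k}$. Hence $\operatorname{rank}Y\le Jr^k$.

The inequality $(\operatorname{Tr}Y)^2\le\operatorname{rank}Y\cdot\operatorname{Tr}Y^2$ now gives

$$N\le2J\le2\,\bigl(e(1+kD/n)\bigr)^n.$$

Since $k\le2\delta^{-1}n\log a$, we obtain $a\le6eD\delta^{-1}\log a\le17D\delta^{-1}\sqrt a$. ∎

### 3.2. A uniform bound on the projected noise.

LEMMA 3.2. *Let $\tau=1$, $\nu\ge n$, and $\mu=\nu\log(2D)$. With probability at least $1-e^{-\nu}$,*

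$$\sup_{P\in\mathcal P}|\xi^TP\xi-r|\le C\left(\sqrt{r\mu}+\mu\log(2r)\right).$$

*Proof.* For $j\ge0$ let $\delta_j=2^{-2^j}$, and let $\mathcal N_j$ be a maximal $\sqrt{2r\delta_j}$-separated subset of $\mathcal P$. By Lemma 3.1, $\log|\mathcal N_j|\le C2^j\mu$.

For $P\in\mathcal P$ let $P_j$ be a nearest point of $\mathcal N_j$, so that $P_j\to P$. The difference $P_{j+1}-P_j$ has trace zero, Frobenius norm at most $a_j=2\sqrt{2r\delta_j}$, and spectral norm at most $\min(1,a_j)$.

Apply Lemma 2.1 to all differences of level $j$, with $w$ a large constant times $2^j\mu$, and likewise to the elements of $\mathcal N_0$. By a union bound, with probability at least $1-e^{-\nu}$ every $P\in\mathcal P$ satisfies

$$|\xi^TP\xi-r|\le C(\sqrt{r\mu}+\mu)+C\sum_{j\ge0}\left(a_j\sqrt{2^j\mu}+\min(1,a_j)2^j\mu\right).$$

We have $\sum_ja_j2^{j/2}\le C\sqrt r$. In $\sum_j\min(1,a_j)2^j$, the terms with $2^j\le2\log_2(2r)$ contribute at most $4\log_2(2r)$. The remaining terms satisfy $a_j\le2\delta_j^{1/4}$, so they contribute at most a constant. ∎

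## 4. STLS above the threshold.

### 4.1. The algorithm.

The algorithm uses only the data of problem (1). It does not need $\tau$, $\theta$, or $\kappa$.

**Algorithm GSTLS.**
**Input:** $A$, $b$, and $(S_k,t_k)$, $1\le k\le d$.
**Output:** iterates $x_0,x_1,\dots$.

1. Form $M=\sum_k(S_k,t_k)^T(S_k,t_k)$. Find a vector $v\in\mathbb R^{n+1}$ that minimizes $\|(A,b)v\|^2/v^TMv$ subject to $v^TMv>0$. Scale it so that $v=(x_0^T,-1)^T$.
2. For $j=0,1,\dots$, use (4) to compute $x_{j+1}=x_j-\nabla^2f(x_j)^{-1}\nabla f(x_j)$.

THEOREM 4.1. *Assume* (A1), (A2), *and the model* (2). *Let $\nu\ge n$, and suppose that*

$$\theta\ge C\kappa^3\Lambda,\qquad\text{where }\ \Lambda=\sqrt{m\nu}+\nu\log m.\tag{6}$$

*Put $W=\Gamma(x^c)^{-1/2}$. With probability at least $1-4e^{-\nu}$ the following hold.*

1. *The function $f$ has a unique global minimizer $\hat x$ on $\mathbb R^n$.*
2. *Algorithm GSTLS is well defined, and for every $j\ge0$,*
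$$\|WA^c(x_j-\hat x)\|\le\sigma_n(A^c)\,2^{-2^j},\qquad f(x_j)-f(\hat x)\le\sigma_n(A^c)^2\,4^{-2^j}.$$
3. *The estimation error satisfies $\|WA^c(\hat x-x^c)\|^2\le C\tau^2\nu\,(1+\kappa m/\theta)$.*

*Computational complexity of Algorithm GSTLS.* Step 1 is one generalized SVD, or one symmetric generalized eigenvalue problem of order $n+1$. Forming $M$ costs $O(dm^2)$ arithmetic operations, and so does each Newton step. Accuracy $\varepsilon\sigma_n(A^c)^2$ in the objective is reached after $O(\log\log(1/\varepsilon))$ steps.

### 4.2. A deterministic criterion.

In this subsection $\xi$ is any vector for which (2) holds, and $\sigma_n(A^c)>0$. Introduce

$$\rho=\frac{\sigma_n(A^c)}{\sqrt\kappa},\qquad u=\frac1\rho\bigl((A^c)^TW^2A^c\bigr)^{1/2}(x-x^c),\qquad B(u)=WG(x),\qquad F(u)=\frac{f(x)}{\rho^2}.$$

Then $WA^c(x-x^c)=\rho Uu$ for a fixed matrix $U$ with $U^TU=I$. The matrix $B(u)$ is affine in $u$. By (5), for real $u$,

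$$B(0)B(0)^T=I,\qquad\|B(u)-B(0)\|_2\le\|W\|_2\|x-x^c\|\le\|u\|.\tag{7}$$

Define

$$P(u)=B^T(BB^T)^{-1}B,\qquad q(u)=B^T(BB^T)^{-1}Uu,\qquad\ell(u)=q^Tq=u^TU^T(BB^T)^{-1}Uu.$$

Because $W(Ax-b)=\rho Uu+B(u)\xi$, formula (3) becomes

$$f=\rho^2\ell+2\rho\,\xi^Tq+\xi^TP\xi.\tag{8}$$

Thus $F(u)-F(0)=\ell(u)+E(u)$, where

$$E(u)=2\rho^{-1}\xi^Tq(u)+\rho^{-2}\xi^T\bigl(P(u)-P(0)\bigr)\xi.$$

These formulas extend to complex $u$. By (7), $\|B(u)-B(0)\|_2\le\sqrt2\|u\|$ on $\mathbb C^n$. Hence

$$\|BB^T-I\|_2\le4\|u\|\le\tfrac12\qquad(u\in\mathbb C^n,\ \|u\|\le\tfrac18).\tag{9}$$

On this ball $P$, $q$, $\ell$, and $E$ are holomorphic, and

$$\operatorname{Tr}P=\operatorname{rank}P=m,\qquad\|P\|_2\le3,\qquad\|q\|\le1,\qquad|\ell(u)-u^Tu|\le8\|u\|^3.\tag{10}$$

LEMMA 4.2. *There are absolute constants $L,r_0,\varepsilon_0>0$ with the following property. Suppose that, for some $\varepsilon\le\varepsilon_0$,*

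(i) *$|E(u)|\le\varepsilon$ for all $u\in\mathbb C^n$ with $\|u\|\le1/16$;*

(ii) *$E(u)\ge-\ell(u)/2-\varepsilon_0$ for all $u\in\mathbb R^n$.*

*Then $F$ has a unique global minimizer $\hat u$ on $\mathbb R^n$, and $\|\hat u\|\le L\varepsilon$. From any real $u_0$ with $\|u_0\|\le r_0$, the Newton iterates are well defined and satisfy*

$$\|u_j-\hat u\|\le2^{-2^j},\qquad F(u_j)-F(\hat u)\le4^{-2^j}.$$

*Proof.* Take $\varepsilon_0\le1/2$. By (i) and (10), $|F-F(0)|\le1$ on the complex ball of radius $1/16$. Cauchy's estimates for directional derivatives of order at most three involve at most three complex variables, so their constants do not depend on $n$. Apply them to $F-F(0)$ and to $E$, and recall that $\ell(u)-u^Tu$ vanishes to third order at the origin. We obtain an absolute constant $L\ge16$ such that $\nabla^2F$ is $L$-Lipschitz in the spectral norm on the real ball of radius $1/32$, and

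$$\|\nabla F(0)\|\le L\varepsilon,\qquad\|\nabla^2F(0)-2I\|_2\le L\varepsilon.$$

Set $r_0=1/(8L)$ and $\varepsilon_0=r_0^2/16$. Then $I\preceq\nabla^2F\preceq3I$ for $\|u\|\le4r_0$.

For real $u$, (7) gives $BB^T\preceq(1+\|u\|)^2I$, and so $\ell(u)\ge\|u\|^2/(1+\|u\|)^2$. If $\|u\|\ge r_0$, then (ii) yields

$$F(u)-F(0)\ge r_0^2/8-\varepsilon_0>0.$$

The global minimum is therefore attained, and only inside the ball of radius $r_0$. Strong convexity on this ball gives uniqueness and $\|\hat u\|\le\|\nabla F(0)\|\le L\varepsilon$.

The ball of radius $2r_0$ about $\hat u$ contains $u_0$ and lies in the region of strong convexity. On it a Newton step satisfies $\|u_{j+1}-\hat u\|\le\frac L2\|u_j-\hat u\|^2$. Since $\frac L2\cdot2r_0=\frac18$, the iterates stay in this ball, and $\frac L2\|u_j-\hat u\|\le8^{-2^j}$. Finally, $F(u_j)-F(\hat u)\le\frac32\|u_j-\hat u\|^2$. ∎

### 4.3. Proof of Theorem 4.1.

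Dividing the data and $\xi$ by $\tau$, we may assume that $\tau=1$. We first estimate $E$.

LEMMA 4.3. *Let $\nu\ge n$. With probability at least $1-3e^{-\nu}$,*

$$\sup_{u\in\mathbb C^n,\ \|u\|\le1/16}|E(u)|\le C\left(\frac{\sqrt\nu}{\rho}+\frac{\sqrt{m\nu}+\nu}{\rho^2}\right),\tag{11}$$

$$E(u)\ge-\ell(u)/2-C\Lambda/\rho^2\quad\text{for all }u\in\mathbb R^n,\tag{12}$$

$$|\inf f-m|\le C\Lambda.\tag{13}$$

*Proof.* Fix a complex $u$ with $\|u\|\le1/8$. By (10), the matrix $P(u)-P(0)$ has trace zero, spectral norm at most $4$, and Frobenius norm at most $4\sqrt m$. Lemma 2.1, applied to real and imaginary parts, bounds the $L^\nu$ norm of $E(u)$ by the right-hand side of (11).

The function $|E|^\nu$ is subharmonic. The mean value inequality on balls of radius $1/16$ in $\mathbb R^{2n}$ gives

$$\sup_{\|u\|\le1/16}|E(u)|^\nu\le4^n\operatorname*{average}_{\|u\|\le1/8}|E(u)|^\nu.$$

Take expectations and use $n\le\nu$. Markov's inequality then proves (11) with probability at least $1-e^{-\nu}$.

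For real $u$, the matrix $P(u)$ is the orthogonal projector onto the row space of $B(u)$. Moreover, $\det(BB^T)\,q(u)^T$ is a polynomial row vector of degree at most $2m$, and it is nonzero for $u\ne0$. Apply Lemma 3.2 with $(r,D)=(m,1)$ and with $(r,D)=(1,2m)$. With probability at least $1-2e^{-\nu}$, all real $u$ satisfy

$$|\xi^TP(u)\xi-m|\le C\Lambda,\qquad(\xi^Tq(u))^2\le C\Lambda\,\ell(u).$$

The second inequality implies $2\rho|\xi^Tq|\le\rho^2\ell/2+C\Lambda$. This proves (12). By (8), it also shows that $f\ge m-C\Lambda$ everywhere, while $f(x^c)\le m+C\Lambda$. ∎

Next we locate the starting point.

LEMMA 4.4. *Let $\nu\ge n$, $\Lambda_0=\sqrt{m\nu}+\nu$, and $\gamma=\|\Gamma(x^c)\|_2$. If $\theta\ge C\kappa\Lambda_0$, then with probability at least $1-e^{-\nu}$ step 1 is well defined and*

$$\|A^c(x_0-x^c)\|^2\le C\kappa\Lambda_0\gamma,\qquad\|G(x_0)\xi\|^2\le C(m+\Lambda_0)\gamma,\qquad\|\Delta A(\xi)\|_2^2\le C(m+\Lambda_0).$$

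*Proof.* Write $v=(h+ax^c,-a)$ with $h\in\mathbb R^n$ and $a\in\mathbb R$, and put $y=(h,a\sqrt\gamma)$. The matrix $H(y)$ with columns $(S_k,t_k)v$ is linear in $y$. By (5), $\|H(y)\|_2\le\sqrt2\|y\|$. Furthermore,

$$(A,b)v=A^ch+H(y)\xi,\qquad v^TMv=\|H(y)\|^2\le2m\|y\|^2.$$

Let $\Pi$ be the orthogonal projector onto the range of $A^c$. For unit $y$, the matrices $H^TH$ and $H^T\Pi H$ have spectral norm at most $2$, and their ranks are at most $m$ and $n$. Apply Lemma 2.1 to them on a $1/4$-net. With probability at least $1-e^{-\nu}$, all $y$ satisfy

$$\bigl|\,\|H(y)\xi\|^2-v^TMv\,\bigr|\le C\Lambda_0\|y\|^2,\qquad\|\Pi H(y)\xi\|^2\le C\nu\|y\|^2.\tag{14}$$

Consequently,

$$\|(A,b)v\|^2\ge\tfrac12\|A^ch\|^2-2\|\Pi H\xi\|^2+\|H\xi\|^2\ge\tfrac12\|A^ch\|^2+v^TMv-C\Lambda_0\|y\|^2.\tag{15}$$

At $v=(x^c,-1)$ we have $v^TMv=\operatorname{Tr}\Gamma(x^c)\ge m\gamma/\kappa$. By (14), the quotient in step 1 takes a value $\mu\le1+C\kappa\Lambda_0/m$ there.

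Now let $v\ne0$ satisfy $\|(A,b)v\|^2\le\mu\,v^TMv$. Then (15) gives $\|A^ch\|^2\le C\kappa\Lambda_0(\|h\|^2+a^2\gamma)$. Since $\|h\|^2\le\|A^ch\|^2/\theta$, the hypothesis on $\theta$ yields

$$\|A^ch\|^2\le C\kappa\Lambda_0\gamma a^2,\qquad\|h\|^2\le\gamma a^2.$$

In particular $a\ne0$, and $v^TMv=a^2\operatorname{Tr}\Gamma(x^c+h/a)>0$. The unit vectors $v$ of this kind form a nonempty compact set. Hence the minimum in step 1 is attained, and every minimizer can be scaled to $a=1$. This proves the first bound. The second follows from (14) at the minimizer, and the third from (14) with $a=0$. ∎

*Proof of Theorem 4.1.* We have $\rho^2=\theta/\kappa$ and $\Lambda_0\le2\Lambda$. Under (6), the estimates (11) and (12) give the hypotheses of Lemma 4.2, with $\varepsilon$ equal to the right-hand side of (11). Since $\|W\|_2^2=\kappa/\gamma$, Lemma 4.4 gives

$$\|u_0\|^2\le C\kappa^3\Lambda_0/\theta\le r_0^2.\tag{16}$$

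Newton's method is invariant under invertible affine changes of variable, and $\rho\le\sigma_n(A^c)$. Parts 1 and 2 follow. Finally, $\nu\le\rho^2$, and so

$$\|WA^c(\hat x-x^c)\|=\rho\|\hat u\|\le\rho L\varepsilon\le C\sqrt\nu\,(1+\sqrt m/\rho).$$

This is part 3. ∎

### 4.4. Illustration of Theorem 4.1.

In both examples $\nu=n$, and $\alpha\in(0,1]$ is fixed but may be arbitrarily small.

*Frobenius form.* Let the subspace be arbitrary, and suppose that $\sigma_n(A^c)^2\ge\alpha m\tau^2$. Then $\kappa\le1+\|x^c\|^2$. Condition (6) holds once $m\ge C'n\log(2n)$, where $C'$ depends only on $\alpha$, $K$, and $\|x^c\|$.

*Deconvolution.* Let $A$ be the Toeplitz matrix of $m+n-1$ input samples, and let $b$ contain $m$ output samples. Each sample is one parameter and has error variance $\tau_0^2$. Scaling the structure by $n^{-1/2}$ gives (A2) with $\tau^2=n\tau_0^2$. Here $\kappa\le1+\|x^c\|_1^2$. If the input is persistently exciting, in the sense that $\sigma_n(A^c)^2\ge\alpha m\tau_0^2$, then (6) holds for $m\ge C\kappa^6\alpha^{-2}n^3$. We do not claim that this sample size is optimal for Toeplitz matrices.

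## 5. STLS below the threshold.

Call a structure *elementwise* if it has the Frobenius form and the subspace consists of the matrices supported on a given set of entries. If $\Omega_i$ is the set of noisy columns in row $i$, then

$$f(x)=\sum_{i=1}^m\frac{(Ax-b)_i^2}{1+\sum_{j\in\Omega_i}x_j^2}.\tag{17}$$

In the hardness statements, an algorithm reads its real inputs bit by bit and runs in time polynomial in the dimensions. It thus sees only polynomially many bits. Our reductions can generate these bits with total variation error $o(1)$, so we describe them using exact Gaussian variables.

THEOREM 5.1. *Consider* (2) *with an elementwise structure, standard Gaussian errors, $x^c=0$, $m=n^7$, and entries of $A^c$ bounded by $m$. In particular, $\kappa=1$. Suppose that a randomized polynomial time algorithm returns, for every such model with*

$$\theta\ge\sqrt{mn},$$

*a vector $x$ with $f(x)\le\inf f+1$, with probability at least $1/2$ over the errors and its own random choices. Then* NP = RP.

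Theorem 4.1 applies to the same models once $A^c$ is multiplied by a large absolute constant.

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [12]. An instance asks for $y^*\in\{\pm1\}^k$ such that $y^*_i+y^*_j+y^*_l=1$ for each triple in a given list. After adding unused variables, we may assume that $k$ is large and that there are at most $k$ triples. Put

$$n=k^2,\qquad m=k^{14},\qquad s=\sqrt{mn}=k^8,\qquad\beta=s/(8k).$$

Write $x=(y,z)$, where $y=(y_0,\dots,y_k)$ and $z\in\mathbb R^{n-k-1}$. The rows of the system are as follows.

| Type | One row for each | Entry of $A^cx$ | Noisy columns |
|---|---|---|---|
| 1 | $0\le i\le k$ | $\sqrt s\,y_i$ | all of $y$ |
| 2a | $1\le i\le k$ | $\sqrt\beta\,y_i$ | $y_0$ |
| 2b | $1\le i\le k$ | $\sqrt\beta\,y_0$ | $y_i$ |
| 3 | triple $\{i,j,l\}$ | $\sqrt\beta\,(y_i+y_j+y_l-y_0)$ | $y_0$ |
| 4 | coordinate $z_i$ | $s\,z_i$ | $y_0$ |
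| 5 | remaining row index | $0$ | all of $z$ |

Types 1 and 4 give $\sigma_n(A^c)^2\ge s$. There are at most $2n$ rows of types 1–4. Let $m_1$ be the number of rows of type 5.

Write (17) as $f=f_0(y,z)+f_1(z)$, where $f_1$ collects the rows of type 5. Let $g(y,z)$ be the value of $f_0$ when the errors are zero. We have

$$f_1(z)=\frac{\|Z\,(z^T,-1)^T\|^2}{1+\|z\|^2}$$

for a standard Gaussian $m_1\times(n-k)$ matrix $Z$. Thus $\inf f_1=\lambda$, the smallest eigenvalue of $Z^TZ$. With probability $1-o(1)$ as $k\to\infty$, the following four facts hold:

(i) $|\sqrt{f_0}-\sqrt g|\le3n$ everywhere;

(ii) $|f_1(0)-m_1|\le0.01s$;

(iii) $\|Z^TZ-m_1I\|_2\le3s$;

(iv) $\lambda\le m_1-1.9s$.

For (i), the triangle and Cauchy–Schwarz inequalities bound the difference by the norm of all the errors in rows of types 1–4. There are at most $4n^2$ of these. Facts (i) and (ii) then follow from Chebyshev's inequality. Fact (iii) holds because the singular values of $Z$ lie within $\sqrt{n-k}+t$ of $\sqrt{m_1}$ with probability at least $1-2e^{-t^2/2}$ [25]; take $t=0.2\sqrt n$. Fact (iv) holds because the empirical spectral distribution of $(Z^TZ-m_1I)/\sqrt{m_1(n-k)}$ converges to the semicircle law on $[-2,2]$ when $n-k\to\infty$ and $(n-k)/m_1\to0$ [5].

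Suppose that $y^*$ is a satisfying assignment. Fix $z$, set $y=T(1,y^*)$, and let $T\to\infty$. Then $g$ tends to $g^*=s+2k\beta=5s/4$. Hence

$$\inf f\le\lambda+(\sqrt{g^*}+3n)^2.$$

Let $(y,z)$ satisfy $f\le\inf f+1$. Using first $f_1\ge\lambda$ and then $f_0\ge0$, we obtain

$$g(y,z)\le g^*+O(k^6)=g^*+o(\beta),\qquad f_1(z)\le m_1-0.6s.\tag{18}$$

If $\|z\|\le0.01$, then (ii) and (iii) give $f_1(z)\ge m_1-0.07s$. Therefore $\|z\|>0.01$. The rows of type 4 contribute $s^2\|z\|^2/(1+y_0^2)$ to $g$, so (18) forces

$$\delta:=1/(1+y_0^2)=O(1/s).$$

The rows of type 1 then contribute at least $s(1-\delta)$. Put $a_i=(1+y_i^2)/(1+y_0^2)$. The two rows of type 2 with index $i$ contribute

$$\beta\left(a_i-\delta+\frac{1-\delta}{a_i}\right)\ge\beta\bigl(2-3\delta+(1-\delta)(a_i+a_i^{-1}-2)\bigr).$$

Adding the rows of type 3 gives

$$g\ge g^*-O(1)+\beta(1-\delta)\sum_{i=1}^k(a_i+a_i^{-1}-2)+\beta\sum_{\{i,j,l\}}\frac{(y_i+y_j+y_l-y_0)^2}{1+y_0^2}.$$

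All summands are nonnegative, so by (18) they are uniformly $o(1)$. Consequently $|y_i/y_0|=1+o(1)$ for every $i$, and $(y_i+y_j+y_l)/y_0=1+o(1)$ for every triple. For large $k$, the signs of the ratios $y_i/y_0$ form a satisfying assignment.

The reduction samples the errors, runs the algorithm, and accepts if these signs satisfy the instance. It never accepts an unsatisfiable instance, and it accepts a satisfiable one with probability at least $1/2-o(1)$. ∎

## 6. Certificates of global optimality.

Theorem 4.1 says that the output is optimal with high probability. It does not provide a proof of optimality for the data at hand, as a tight relaxation would. We now determine when such a proof is available.

### 6.1. A sufficient test.

THEOREM 6.1. *Assume* (A1) *and* (A2). *There is an absolute constant $C_1$ for which the following hold.*

1. *Let $A$, $b$, and $x_0$ be arbitrary, and suppose that*
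$$\sigma_n(A)^2>C_1\operatorname{cond}(\Gamma(x_0))\,f(x_0).\tag{19}$$
*Then $f$ has a unique global minimizer, and the Newton iterates from $x_0$ satisfy $f(x_j)-\min f\le4\sigma_n(A)^2\,4^{-2^j}$.*
2. *In the model* (2) *with $\theta\ge C\kappa^3m$, the output of step 1 of Algorithm GSTLS satisfies* (19) *with probability at least $1-e^{-m}$.*

*Proof.* 1. Let $p$ be the optimal correction at $x_0$, so that $\|p\|^2=f(x_0)$. In subsection 4.2 take

$$x^c=x_0,\qquad\xi=p,\qquad A^c=A-\Delta A(p),\qquad b^c=b-\Delta b(p).$$

For $C_1\ge4$, (A2) gives $\sigma_n(A)/2\le\sigma_n(A^c)\le2\sigma_n(A)$. Hence $\eta=\|p\|/\rho\le2/\sqrt{C_1}$. By (10), $|E|\le2\eta+4\eta^2$ on the complex ball of radius $1/8$. For real $u$ we have $E\ge-\ell/2-3\eta^2$. If $C_1$ is large, then Lemma 4.2 applies with $u_0=0$.

2. Let $\tau=1$, and apply Lemma 4.4 with $\nu=m$. By (16) and (9),

$$\tfrac12\Gamma(x^c)\preceq\Gamma(x_0)\preceq\tfrac32\Gamma(x^c).$$

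Thus $\operatorname{cond}\Gamma(x_0)\le3\kappa$, and

$$f(x_0)\le\frac{2\kappa}{\gamma}\|A^c(x_0-x^c)+G(x_0)\xi\|^2\le C\kappa^2m.$$

Also $\sigma_n(A)\ge\sqrt\theta-C\sqrt m\ge\sqrt\theta/2$. These bounds imply (19). ∎

### 6.2. Finding without certifying.

A *lower bounding algorithm* is a deterministic polynomial time algorithm that returns a number at most $\inf f$ on every instance in Frobenius form. Every convex relaxation whose value can be approximated within $1$ in polynomial time gives such an algorithm.

Consider $R$ independent pairs $(I_j,\omega_j)$, where $I_j\subseteq\{1,\dots,k\}$ and $\omega_j\in\{\pm1\}$. In the *null* distribution, the signs are uniform and independent of the sets. In the *planted* distribution, a uniform $y^*\in\{\pm1\}^k$ is drawn first, and $\omega_j$ equals $\prod_{i\in I_j}y_i^*$, reversed independently with probability $1/4$. Each of the following unproved but standard assumptions states that every randomized polynomial time test distinguishes the two distributions with advantage $o(1)$ as $k\to\infty$.

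- **(P1)** The $I_j$ are uniform triples, and $R=\lceil k^{1.1}\rceil$ (sparse noisy parities; see [2, 4]).
- **(P2)** The $I_j$ are uniform subsets, and $R$ is any fixed power of $k$ (learning parity with noise [8]).

The proof below follows the approach of hiding a better solution in data that look random; compare [6].

THEOREM 6.2. *Assume* (P1). *There is a sequence of models* (2) *in Frobenius form, with random structures, independent standard Gaussian errors, and $x^c=0$, such that*

$$\kappa=1,\qquad\theta\ge m/200,\qquad\frac{\theta}{\sqrt{mn}+n\log m}\to\infty,$$

*and the following hold.*

1. *With probability $1-o(1)$, Algorithm GSTLS converges to the global solution, and $\min f=m+o(\theta)$.*
2. *Every lower bounding algorithm returns at most $\min f-3\theta$ with probability $1-o(1)$.*

*Under* (P2), *the same holds for each fixed $\varepsilon>0$ with $\theta\ge m^{1-\varepsilon}$ in place of $\theta\ge m/200$.*

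*Proof.* Under (P1) let $w=3$. Under (P2) let $w=k$ and $R=k^a$ for a large integer $a>4$. Put

$$n=k+2,\qquad m=wR+n,\qquad\theta=R/(20w).$$

In both cases the stated relations among $\theta$, $m$, and $n$ hold for large $k$. Index the unknowns by $0,\dots,k+1$. The first $n$ rows of $A^c$ are $\sqrt\theta\,I_n$, and all their entries are noisy. The other rows of $A^c$ are zero.

Each pair $(I_j,\omega_j)$ receives $w$ of these other rows and its own parameters $p_0,\dots,p_w$. List $I_j$ as $i_1,\dots,i_w$, padding with the index $k+1$ if necessary. The $l$th of the $w$ corresponding entries of $\Delta A(p)x$ is

$$\pi_lx_0-\pi_{l-1}x_{i_l},\qquad\text{where }\ \pi_0=p_0,\quad\pi_w=p_w,\quad\pi_l=p_l/\sqrt2\ \ (0<l<w).$$

The squared Frobenius norm of this block is $\sum_lp_l^2$. With $\Delta b$ free, the structure is therefore in Frobenius form.

To generate the data, draw all the errors as independent standard Gaussians. Then, in block $j$, replace $\xi_w$ by $\omega_j\operatorname{sign}(\xi_0)|\xi_w|$.

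*Null case.* The errors remain standard Gaussian and independent of the structure. Part 1 follows from Theorem 4.1 and (13), with $\nu=n$.

*Planted case.* Condition on $y^*$ and on the sets. Evaluate $f$ at $x=T(1,y^*,1)$ and let $T\to\infty$. In block $j$, the map $p\mapsto\Delta A(p)x$ has rank $w$. Its kernel is spanned by the unit vector

$$g=(1,\pm\sqrt2,\dots,\pm\sqrt2,\chi)^T/\sqrt{2w},\qquad\chi=\prod_{i\in I_j}y^*_i.$$

Write $\zeta=(\xi_0,\dots,\xi_w)^T$ for the errors of this block. By (3), its contribution to $f$ tends to $\|\zeta\|^2-(g^T\zeta)^2$. We have $\mathbb E\,\xi_0\xi_w=\chi/\pi$, and all other pairs of distinct coordinates are uncorrelated. The limit thus has mean $w-1/(\pi w)$ and variance $O(w)$. Different blocks are independent.

The limiting contribution of the first $n$ rows is at most $2\theta$ plus twice a chi-square variable with $n$ degrees of freedom. Since $\sqrt{wR}+n=o(\theta)$, Chebyshev's inequality gives

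$$\inf f\le wR-\frac{R}{\pi w}+2\theta+o(\theta)\le m-4\theta$$

with probability $1-o(1)$.

Now take any lower bounding algorithm. In the planted case its output is at most $m-4\theta$ with probability $1-o(1)$. This event can be tested in polynomial time from the pairs $(I_j,\omega_j)$. By the parity assumption, it also has probability $1-o(1)$ in the null case. There $\min f\ge m-\theta$ with probability $1-o(1)$, which proves part 2. ∎

## REFERENCES

[1] T. J. Abatzoglou, J. M. Mendel, and G. A. Harada, *The constrained total least squares technique and its applications to harmonic superresolution*, IEEE Trans. Signal Process., 39 (1991), pp. 1070–1087.

[2] M. Alekhnovich, *More on average case vs approximation complexity*, in Proceedings of FOCS, 2003, pp. 298–307.

[3] N. Alon, *Perturbed identity matrices have high rank: Proof and applications*, Combin. Probab. Comput., 18 (2009), pp. 3–15.

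[4] B. Applebaum, B. Barak, and A. Wigderson, *Public-key cryptography from different assumptions*, in Proceedings of STOC, 2010, pp. 171–180.

[5] Z. D. Bai and Y. Q. Yin, *Convergence to the semicircle law*, Ann. Probab., 16 (1988), pp. 863–875.

[6] A. S. Bandeira, D. Kunisky, and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, in Proceedings of ITCS, 2020.

[7] A. Beck and A. Ben-Tal, *A global solution for the structured total least squares problem with block circulant matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 238–255.

[8] A. Blum, M. Furst, M. Kearns, and R. J. Lipton, *Cryptographic primitives based on hard learning problems*, in Proceedings of CRYPTO, 1993, pp. 278–291.

[9] D. Cifuentes, *A convex relaxation to compute the nearest structured rank deficient matrix*, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:1904.09661.

[10] B. De Moor, *Structured total least squares and $L_2$ approximation problems*, Linear Algebra Appl., 188/189 (1993), pp. 163–207.

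[11] R. M. Dudley, *Central limit theorems for empirical measures*, Ann. Probab., 6 (1978), pp. 899–929.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979, problem LO4.

[13] N. Gillis and F. Glineur, *Low-rank matrix approximation with weights or missing data is NP-hard*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1149–1165.

[14] G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980), pp. 883–893.

[15] D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995), pp. 217–232.

[16] A. Kukush, I. Markovsky, and S. Van Huffel, *Consistency of the structured total least squares estimator in a multivariate errors-in-variables model*, J. Statist. Plann. Inference, 133 (2005), pp. 315–358.

[17] D. Malioutov and N. Slavov, *Convex total least squares*, in Proceedings of ICML, 2014; arXiv:1406.0189.

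[18] I. Markovsky, M. L. Rastello, A. Premoli, A. Kukush, and S. Van Huffel, *The element-wise weighted total least-squares problem*, Comput. Statist. Data Anal., 50 (2006), pp. 181–209.

[19] S. Mei, Y. Bai, and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist., 46 (2018), pp. 2747–2774.

[20] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels, *Exact solutions in structured low-rank approximation*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1521–1542.

[21] J. B. Rosen, H. Park, and J. Glick, *Total least norm formulation and solution for structured problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 110–126.

[22] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab., 18 (2013), no. 82.

[23] S. Shklyar, *Consistency of the total least squares estimator in the linear errors-in-variables regression*, arXiv:1810.09667, 2018.

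[24] S. Van Huffel and J. Vandewalle, *Analysis and properties of the generalized total least squares problem $AX\approx B$ when some or all columns in $A$ are subject to error*, SIAM J. Matrix Anal. Appl., 10 (1989), pp. 294–315.

[25] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp. 210–268.

[26] L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory, 20 (1974), pp. 397–399.
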